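\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}

\newcommand{\bx}{\mathbf x}
\newcommand{\bz}{\mathbf z}
\newcommand{\bt}{\mathbf t}
\newcommand{\bc}{\mathbf c}
\newcommand{\bd}{\mathbf d}
\newcommand{\bJ}{\mathbf J}
\newcommand{\bbe}{\boldsymbol\beta}
\newcommand{\bga}{\boldsymbol\gamma}
\newcommand{\bchi}{\boldsymbol\chi}
\newcommand{\bet}{\boldsymbol\eta}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\vs}{\varsigma}
\newcommand{\wh}{\widehat}
\newcommand{\cp}{\stackrel{p}{\longrightarrow}}
\newcommand{\cd}{\stackrel{D}{\longrightarrow}}

\begin{document}

\title{An elementary proof of a limit theorem for convolution--based $M$--location estimators with data missing at random}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of the theorem of Bianco, Boente, Gonz\'alez--Manteiga and P\'erez--Gonz\'alez on the asymptotic normality of the convolution--based $M$--location estimator, when the response and some covariates are missing at random. The setting is theirs. The regression model is parametric, and the propensity is bounded away from zero and either known or parametric, with asymptotically linear parameter estimators. The score is bounded, smooth and centred at every scale, and the location and scale estimators are consistent. The proof consists of one first--order expansion and second--moment bounds. It needs no empirical process theory and no consistency result for the estimated marginal distribution. The second--derivative and entropy assumptions are removed, and a factor in the printed asymptotic variance is corrected.
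\end{abstract}

\section{Introduction}

Consider a response $y\in\mathbb R$ and a covariate vector $\bx\in\mathbb R^d$ that satisfy
\begin{equation}\label{model}
y=\mu(\bx)+\epsilon,\qquad \mu(\bx)=m(\bx,\bbe_0),
\end{equation}
with $\epsilon$ independent of $\bx$. A subvector $\bz$ of $\bx$ is always recorded, whereas $y$ and the other covariates are available only when a binary variable $\delta$ equals one. The data are missing at random, in the sense that
\begin{equation}\label{mar}
\Pb(\delta=1\mid y,\bx)=p(\bz).
\end{equation}
The quantity to be estimated is a robust location parameter of $y$.

Under \eqref{model}, the law of $y$ can be estimated by adding every residual to every fitted value. For missing responses, this idea appears in M\"uller (2009), and Sued and Yohai (2013) applied it to robust location functionals. Bianco \textsl{et al.} (2019) allowed for missing covariates by weighting the fitted values with inverse propensities. The limit distribution of the resulting $M$--estimator is Theorem 3.2.1 of Bianco \textsl{et al.} (2020), the main result proved in that paper. We refer to their arXiv version throughout.

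Their argument makes successive second--order expansions in the location, in the regression fit and in the propensity parameter. It identifies the slope through a Prohorov consistency theorem from Bianco \textsl{et al.} (2019), and it uses uniform consistency of the fitted propensity. The estimated scale is removed from a randomly weighted double sum by an appeal to empirical process theory. We know of no other proof. The general limit theorems for $U$--statistics with estimated parameters of Randles (1982) and Desgagn\'e \textsl{et al.} (2024) do not apply directly, since they ask for root--$n$ nuisance estimators and here the scale estimator has no prescribed rate. The normality theorem of Sued and Yohai (2013) has no propensity weights, and it starts from a linear expansion of the functional that must be established separately.

The aim of this note is to prove the theorem by elementary means. We expand the unnormalized estimating equation once, in all the parameters \emph{except} the scale. The scale then remains in a random function of one real variable, which contains no other estimated quantity. The derivative of this function has mean exactly zero and bounded variance, so integrating it replaces the empirical process argument. The same variance bound identifies the slope, and so replaces the consistency theorem. What is left is a double sum whose nonlinear part has pairwise orthogonal terms.

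The individual tools are classical. Joint expansion with a dominated derivative is the usual treatment of two--step estimators (Newey and McFadden, 1994). The variance count and the decomposition of a double sum go back to Hoeffding (1948), and the independence of $\epsilon$ and $(\bx,\delta)$ is also the starting point of Sued and Yohai (2013). Bounding an oscillation by the integral of the derivative is the one--dimensional Sobolev inequality. The instances we need are proved below, so the only limit theorems quoted are the law of large numbers and the central limit theorem for i.i.d.\ variables.

Section 2 fixes the notation. Section 3 states the theorem and compares it with the original statement, and Section 4 contains some final comments. The proofs are in the Appendix.

\section{Notation and preliminaries}

Let $W_i=(y_i,\bx_i,\delta_i)$, $1\le i\le n$, be independent copies of $(y,\bx,\delta)$. Given a score function $\psi$, the target $\theta$ is assumed to satisfy
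\begin{equation}\label{centre}
\E\,\psi\Big(\frac{y-\theta}{s}\Big)=0\qquad\text{for all } s>0.
\end{equation}
This holds, for example, when $\psi$ is bounded and odd and $y$ is symmetric about $\theta$. Let $\vs_0>0$ be the marginal scale, and write
\[
\bar p=\E\delta,\qquad w_j=\frac{\delta_j}{p(\bz_j)},\qquad y_{ij}=\epsilon_i+\mu(\bx_j),\qquad
u=\frac{y-\theta}{\vs_0},\qquad u_{ij}=\frac{y_{ij}-\theta}{\vs_0}.
\]

By \eqref{mar}, $\Pb(\delta=1\mid\epsilon,\bx)=p(\bz)$. Since $\epsilon$ is independent of $\bx$, it is therefore independent of $(\bx,\delta)$. Hence
\begin{equation}\label{indep}
\epsilon_1,\dots,\epsilon_n,\ (\bx_1,\delta_1),\dots,(\bx_n,\delta_n)\quad\text{are mutually independent.}
\end{equation}
In particular, every $y_{ij}$ is distributed as $y$, whether or not $i=j$. As $\E(w_j\mid\bx_j)=1$ and $\delta_jw_j=w_j$, any bounded measurable $f$ satisfies
\begin{equation}\label{unbiased}
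\E\,\delta_iw_jf(y_{ij})=
\begin{cases}\bar p\;\E f(y)& \text{if } i\ne j,\\ \E f(y)&\text{if } i=j.\end{cases}
\end{equation}

\section{The convolution--based marginal $M$--estimator}

Let $\wh\bbe$, $\wh p$ and $\wh\vs$ be estimators of $\bbe_0$, $p$ and $\vs_0$. The convolution estimator of the law of $y$ gives the point $y_i-m(\bx_i,\wh\bbe)+m(\bx_j,\wh\bbe)$ a mass proportional to $\delta_i\delta_j/\wh p(\bz_j)$. Its $M$--location $\wh\theta$ thus solves
\begin{equation}\label{ee}
\sum_{i=1}^n\sum_{j=1}^n\frac{\delta_i\delta_j}{\wh p(\bz_j)}\,
\psi\bigg(\frac{y_i-m(\bx_i,\wh\bbe)+m(\bx_j,\wh\bbe)-\wh\theta}{\wh\vs}\bigg)=0.
\end{equation}
We use the following assumptions, in which a dot denotes the gradient with respect to the parameter.
\begin{itemize}
\item[\textbf{A1}] $p(\bz)\ge i_p>0$ on the support of $\bz$.
\item[\textbf{C1}] $\psi$ is continuously differentiable, the functions $\psi$, $\psi'$ and $\phi(v)=v\psi'(v)$ are bounded, and $\E\psi'(u)\neq0$.
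\item[\textbf{C2}] On a ball around $\bbe_0$, $m(\bx,\cdot)$ is continuously differentiable and $\|\dot m(\bx,\bbe)\|\le M(\bx)$, with $\E M^2(\bx)<\infty$. Moreover,
\[
\sqrt n(\wh\bbe-\bbe_0)=n^{-1/2}\sum_{i=1}^n\delta_i\bchi_1(y_i,\bx_i)+o_\Pb(1),
\]
where $\delta\bchi_1(y,\bx)$ is centred and square integrable.
\item[\textbf{C3}] $p(\bz)=p(\bz,\bga_0)$. On a ball around $\bga_0$, $p(\bz,\cdot)$ is continuously differentiable and $\|\dot p(\bz,\bga)\|\le L(\bz)$, with $\E L^2(\bz)<\infty$.
\item[\textbf{C4}] $\sqrt n(\wh\bga-\bga_0)=n^{-1/2}\sum_{i=1}^n\bet(\bz_i,\delta_i)+o_\Pb(1)$, where $\bet(\bz,\delta)$ is centred and square integrable.
\end{itemize}
To describe the limit, define
\begin{align*}
a(\bx_0)&=\E\,\psi\Big(\frac{\epsilon+\mu(\bx_0)-\theta}{\vs_0}\Big), &
\bc&=\E\big[\delta_1\psi'(u_{12})\{\dot m(\bx_2,\bbe_0)-\dot m(\bx_1,\bbe_0)\}\big],\\
b(\epsilon_0)&=\E\,\psi\Big(\frac{\epsilon_0+\mu(\bx)-\theta}{\vs_0}\Big), &
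\bd_1&=\E\Big[a(\bx)\,\frac{\dot p(\bz,\bga_0)}{p(\bz)}\Big],
\end{align*}
and
\[
C_i=\bar p\,w_ia(\bx_i)+\delta_ib(\epsilon_i)+\frac{\delta_i}{\vs_0}\,\bchi_1(y_i,\bx_i)\T\bc,
\qquad D_i=C_i-\bar p\;\bet(\bz_i,\delta_i)\T\bd_1 .
\]
These are the functions $C$ and $D$ of Bianco \textsl{et al.} (2020), evaluated at $W_i$. Indeed, by \eqref{indep}, their $A$, $B$ and $r_{1,2}$ equal $\bar p\,w_ia(\bx_i)$, $\delta_ib(\epsilon_i)$ and $\E\{a(\bx)\mid\bz\}$, respectively.

\medskip
\noindent\textbf{Theorem 3.1.} \textsl{Suppose that \eqref{model}, \eqref{mar}, \eqref{centre}, \textbf{A1}, \textbf{C1} and \textbf{C2} hold and that $\wh\vs\cp\vs_0$. Let $\wh\theta$ be a solution of \eqref{ee} with $\wh\theta\cp\theta$.}
\begin{itemize}
\item[a)] \textsl{If $\wh p=p$, then}
\[
\sqrt n(\wh\theta-\theta)=\frac{\vs_0}{\bar p\;\E\psi'(u)}\,\frac1{\sqrt n}\sum_{i=1}^nC_i+o_\Pb(1)
\ \cd\ N\bigg(0,\ \frac{\vs_0^2\;\E C_1^2}{\bar p^{\,2}\,\{\E\psi'(u)\}^2}\bigg).
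\]
\item[b)] \textsl{If $\wh p(\bz)=p(\bz,\wh\bga)$ and \textbf{C3} and \textbf{C4} hold, the same conclusion holds with $D_i$ in place of $C_i$.}
\end{itemize}

\noindent\textbf{Remark 3.1.} The assumptions of Bianco \textsl{et al.} (2020) imply ours.
\begin{itemize}
\item They work with a bounded score, as set out in their Section 3.1 and used in their proof. Their \textbf{N1}, \textbf{N2} and their bound on $v\psi'(v)$ give the rest of \textbf{C1}, and also require a bounded continuous $\psi''$.
\item Their \textbf{N8} is \textbf{C2} with additional conditions on the Hessian of $m$. The centring is printed there as $\E\bchi_1=\mathbf 0$. They also take $\wh\bbe$ to be consistent, and then the expansion and the law of large numbers force $\E\,\delta\bchi_1=\mathbf 0$, as in \textbf{C2}.
\item Their \textbf{N3} requires the probabilities $p(\bz,\bga)\in[0,1]$ to be twice continuously differentiable in $\bga$, with a Hessian dominated near $\bga_0$ by an integrable function. This implies \textbf{C3}, by Lemma A.2. The entropy condition in \textbf{N3} is not needed.
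\item Their \textbf{N4} is \textbf{C4} with $\bet$ depending on $\bz$ only.
\end{itemize}

\noindent\textbf{Remark 3.2.} Two misprints in the original should be noted. First, its displayed estimating function attaches the propensity to the index of the residual. Its definition of the estimator and its proof both attach it to the fitted value, as in \eqref{ee}.

Second, its variances are printed with $\bar p$ in place of $\bar p^{\,2}$. The final expansions in its proof give $\bar p^{\,2}$, as does the corresponding formula of Sued and Yohai (2013). As a check, take $m\equiv0$ and a known constant propensity. Then $C_i=\delta_i\psi(u_{ii})$, and $\wh\theta$ is the ordinary $M$--estimator computed from about $n\bar p$ complete cases. Its asymptotic variance is $\vs_0^2\,\E\psi^2(u)/[\bar p\,\{\E\psi'(u)\}^2]$, in agreement with Theorem 3.1, whereas the printed expression would not depend on $\bar p$.

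\section{Final Remarks}

Known and parametric propensities are covered by a single argument, which uses only first derivatives. This is relevant for Tukey's bisquare score $6v(1-v^2)^2\,\mathbb I_{\{|v|\le1\}}$, used after rescaling in the numerical work of Bianco \textsl{et al.} (2020). It has the smoothness and boundedness asked for in \textbf{C1}, but it fails their \textbf{N1}, because its second derivative jumps at $\pm1$. As in their theorem, condition \eqref{centre} and the consistency of $\wh\theta$ and $\wh\vs$ are hypotheses. Their inverse probability weighted and augmented estimators are not treated here.

\section*{References}
{\small
\begin{description}
\item Bianco, A.; Boente, G.; Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez, A. (2019). Plug--in marginal estimation under a general regression model with missing responses and covariates. \textsl{TEST}, \textbf{28}, 106--146.

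\item Bianco, A.; Boente, G.; Gonz\'alez--Manteiga, W. and P\'erez--Gonz\'alez, A. (2020). Robust location estimators in regression models with covariates and responses missing at random. \textsl{Journal of Nonparametric Statistics}, \textbf{32}, 915--939. arXiv:2005.03511.

\item Desgagn\'e, A.; Genest, C. and Ouimet, F. (2024). Asymptotics for non--degenerate multivariate $U$--statistics with estimated nuisance parameters under the null and local alternative hypotheses. arXiv:2401.11272.

\item Hoeffding, W. (1948). A class of statistics with asymptotically normal distribution. \textsl{Annals of Mathematical Statistics}, \textbf{19}, 293--325.

\item Landau, E. (1913). Einige Ungleichungen f\"ur zweimal differentiierbare Funktionen. \textsl{Proceedings of the London Mathematical Society}, \textbf{13}, 43--49.

\item M\"uller, U. (2009). Estimating linear functionals in nonlinear regression with responses missing at random. \textsl{Annals of Statistics}, \textbf{37}, 2245--2277.

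\item Newey, W. and McFadden, D. (1994). Large sample estimation and hypothesis testing. In \textsl{Handbook of Econometrics}, Vol.\ IV, Chapter 36. Elsevier, Amsterdam.

\item Randles, R. (1982). On the asymptotic normality of statistics with estimated parameters. \textsl{Annals of Statistics}, \textbf{10}, 462--474.

\item Sued, M. and Yohai, V. (2013). Robust location estimation with missing data. \textsl{Canadian Journal of Statistics}, \textbf{41}, 111--132. arXiv:1004.5418.
\end{description}}

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
\section{Appendix}

\noindent\textbf{Lemma A.1.} \textsl{Let $q_{ij}=q(W_i,W_j)$ satisfy $\E q_{11}^2\le K^2$ and $\E q_{12}^2\le K^2$, and let $V_n=n^{-2}\sum_{i,j}q_{ij}$. Then $\mathrm{Var}(V_n)\le4K^2/n$ and $V_n\cp\E q_{12}$.}

\medskip
\noindent\textsc{Proof.} The variables $q_{ij}$ and $q_{k\ell}$ are independent unless $\{i,j\}$ meets $\{k,\ell\}$. This happens for at most $4n^3$ quadruples, each contributing a covariance of at most $K^2$. The second claim follows because $\E V_n\to\E q_{12}$. \hfill$\square$

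\bigskip
\noindent\textsc{Proof of Theorem 3.1.} Part a) is the case of b) in which $p(\bz,\bga)\equiv p(\bz)$, $\wh\bga=\bga_0$ and $\bet=\mathbf 0$. We therefore prove b). Throughout, $\kappa>0$ is arbitrary.

\medskip
\noindent\textit{Step 1: the expansion.} By \textbf{C3},
\[
\Pb\Big(\max_{j\le n}L(\bz_j)>\kappa\sqrt n\Big)\le\kappa^{-2}\,\E\big[L^2(\bz)\,\mathbb I_{\{L(\bz)>\kappa\sqrt n\}}\big]\to0 .
\]
Since $\wh\bga-\bga_0=O_\Pb(n^{-1/2})$, the mean value theorem gives $\max_{j\le n}|\wh p(\bz_j)-p(\bz_j)|\cp0$. Fix a bounded function $g:\mathbb R\to\mathbb R$, with a bounded continuous derivative, such that $g(v)=1/v$ for $v\ge i_p/2$. With probability tending to one, $1/\wh p(\bz_j)=g(\wh p(\bz_j))$ for all $j\le n$.

For $\bt=(\alpha,\bbe,\bga)$ and $s>0$, put
\[
h_{ij}(\bt,s)=\delta_i\delta_j\,g\big(p(\bz_j,\bga)\big)\,
\psi\Big(\frac{y_i-m(\bx_i,\bbe)+m(\bx_j,\bbe)-\alpha}{s}\Big),
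\qquad H_n=\frac1{n^2}\sum_{i,j}h_{ij}.
\]
Let $\bt_0=(\theta,\bbe_0,\bga_0)$ and $\wh\bt=(\wh\theta,\wh\bbe,\wh\bga)$, and let a dot denote the gradient in $\bt$. With probability tending to one, \eqref{ee} reads $H_n(\wh\bt,\wh\vs)=0$, and hence
\begin{equation}\label{expand}
0=Z_n(\wh\vs)+\bJ_n\T\sqrt n\,(\wh\bt-\bt_0),
\end{equation}
where
\[
Z_n(s)=\sqrt n\,H_n(\bt_0,s)=\frac1{n^{3/2}}\sum_{i,j}\delta_iw_j\,\psi\Big(\frac{y_{ij}-\theta}s\Big),
\qquad
\bJ_n=\int_0^1\dot H_n\big(\bt_0+\lambda(\wh\bt-\bt_0),\wh\vs\big)\,d\lambda .
\]

\medskip
\noindent\textit{Step 2: the slope.} Let $N_r$ be the ball of radius $r$ around $(\bt_0,\vs_0)$. For small $r$, $\dot h_{ij}$ is continuous on $N_r$ and bounded there by a constant multiple of $1+M(\bx_i)+M(\bx_j)+L(\bz_j)$, which is square integrable. By dominated convergence,
$\omega_{ij}(r)=\sup_{N_r}\|\dot h_{ij}-\dot h_{ij}(\bt_0,\vs_0)\|$
satisfies $\E\omega_{ij}(r)\to0$ as $r\to0$. Markov's inequality gives
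\[
\Pb\big(\|\bJ_n-\dot H_n(\bt_0,\vs_0)\|>\kappa\big)\le
\Pb\big((\wh\bt,\wh\vs)\notin N_r\big)+\frac{\E\omega_{11}(r)+\E\omega_{12}(r)}{\kappa}.
\]
Let $n\to\infty$ and then $r\to0$, and apply Lemma A.1 to each coordinate of $\dot H_n(\bt_0,\vs_0)$. We obtain
\begin{equation}\label{slope}
\bJ_n\cp\E\,\dot h_{12}(\bt_0,\vs_0)=
\E\left[\delta_1w_2\begin{pmatrix}-\psi'(u_{12})/\vs_0\\
\psi'(u_{12})\{\dot m(\bx_2,\bbe_0)-\dot m(\bx_1,\bbe_0)\}/\vs_0\\
-\psi(u_{12})\,\dot p(\bz_2,\bga_0)/p(\bz_2)\end{pmatrix}\right]
=\begin{pmatrix}-\bar p\;\E\psi'(u)/\vs_0\\ \bc/\vs_0\\ -\bar p\;\bd_1\end{pmatrix},
\end{equation}
where the last equality uses \eqref{indep} and $\E(w_2\mid\bx_2)=1$.

\medskip
\noindent\textit{Step 3: the scale.} As $\phi(v)=v\psi'(v)$ is bounded, we may differentiate \eqref{centre} under the expectation. This gives $\E\phi((y-\theta)/s)=0$ for every $s>0$. By \eqref{unbiased}, each term of
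\[
Z_n'(s)=-\frac1{s\,n^{3/2}}\sum_{i,j}\delta_iw_j\,\phi\Big(\frac{y_{ij}-\theta}s\Big)
\]
has mean zero, so Lemma A.1 yields $\E|Z_n'(s)|\le\{\mathrm{Var}\,Z_n'(s)\}^{1/2}\le2\|\phi\|_\infty/(i_p\,s)$. Let $0<r\le\vs_0/2$. If $|\wh\vs-\vs_0|\le r$, then $|Z_n(\wh\vs)-Z_n(\vs_0)|\le\int_{\vs_0-r}^{\vs_0+r}|Z_n'(s)|\,ds$. By Fubini's theorem and Markov's inequality,
\[
\Pb\big(|Z_n(\wh\vs)-Z_n(\vs_0)|>\kappa\big)\le\Pb(|\wh\vs-\vs_0|>r)+\frac{8\,r\,\|\phi\|_\infty}{\kappa\,i_p\,\vs_0}.
\]
Letting $n\to\infty$ and then $r\to0$ shows that
\begin{equation}\label{scale}
Z_n(\wh\vs)=Z_n(\vs_0)+o_\Pb(1).
\end{equation}

\medskip
\noindent\textit{Step 4: the linear term.} With $R_{ij}=\delta_iw_j\{\psi(u_{ij})-a(\bx_j)-b(\epsilon_i)\}$, we have the identity
\[
Z_n(\vs_0)=\Big(\frac1n\sum_i\delta_i\Big)\frac1{\sqrt n}\sum_jw_ja(\bx_j)
+\Big(\frac1n\sum_jw_j\Big)\frac1{\sqrt n}\sum_i\delta_ib(\epsilon_i)
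+\frac1{n^{3/2}}\sum_{i,j}R_{ij}.
\]
Note that $\E a(\bx)=\E b(\epsilon)=\E\psi(u)=0$. Regard $R_{ij}$ as a function of the independent variables in \eqref{indep}. It integrates to zero over $\epsilon_i$ and, when $j\ne i$, also over $(\bx_j,\delta_j)$.

It follows that $\E R_{ij}R_{k\ell}=0$ whenever $(i,j)\ne(k,\ell)$. If $i\ne k$, integrate over $\epsilon_i$, which does not occur in $R_{k\ell}$. If $i=k$, then $j\neq\ell$ and one of them, say $j$, differs from $i$. In that case integrate over $(\bx_j,\delta_j)$, which does not occur in $R_{i\ell}$. Consequently,
\[
\E\Big(\frac1{n^{3/2}}\sum_{i,j}R_{ij}\Big)^2=\frac1{n^3}\sum_{i,j}\E R_{ij}^2\le\frac{9\|\psi\|_\infty^2}{n\,i_p^2}\to0 .
\]
In the identity for $Z_n(\vs_0)$, the two averages in parentheses tend to $\bar p$ and $1$. They multiply normalized sums of bounded, centred i.i.d.\ variables, which are $O_\Pb(1)$. Hence
\begin{equation}\label{linear}
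Z_n(\vs_0)=\frac1{\sqrt n}\sum_{i=1}^n\big\{\bar p\,w_ia(\bx_i)+\delta_ib(\epsilon_i)\big\}+o_\Pb(1).
\end{equation}

To conclude, insert \eqref{slope}, \eqref{scale}, \eqref{linear} and the expansions in \textbf{C2} and \textbf{C4} into \eqref{expand}:
\[
\Big\{\frac{\bar p\;\E\psi'(u)}{\vs_0}+o_\Pb(1)\Big\}\sqrt n\,(\wh\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^nD_i+o_\Pb(1).
\]
The $D_i$ are i.i.d., centred and square integrable, and $\bar p\;\E\psi'(u)\neq0$. The central limit theorem and Slutsky's lemma give both assertions. \hfill$\square$

\bigskip
The last lemma, a local form of the inequality of Landau (1913), is used only in Remark 3.1.

\medskip
\noindent\textbf{Lemma A.2.} \textsl{Suppose that, for $\|\bga-\bga_0\|<\Lambda$, the propensity model $p(\bz,\bga)\in[0,1]$ is twice continuously differentiable in $\bga$, and that $|\partial^2p(\bz,\bga)/\partial\gamma_\ell^2|\le S(\bz)$ for every $\ell$, with $\E S(\bz)<\infty$. Then \textbf{C3} holds.}

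\medskip
\noindent\textsc{Proof.} Let $\|\bga-\bga_0\|<\Lambda/2$ and $0<h\le\Lambda/2$. Taylor's formula along the $\ell$th coordinate gives $|\dot p_\ell(\bz,\bga)|\le1/h+hS(\bz)/2$. Choosing $h=(\Lambda/2)\{1+S(\bz)\}^{-1/2}$, we get
\[
|\dot p_\ell(\bz,\bga)|\le\Big(\frac2\Lambda+\frac\Lambda4\Big)\sqrt{1+S(\bz)},
\]
and the right--hand side is square integrable. \hfill$\square$

\end{document}
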